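# Overlap and a Jump in the Minimax Rate for Inference from Decentralized SGD Trajectories

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how accurately the minimizer of a federated risk can be estimated from all the iterates and stochastic gradients of decentralized SGD, run by $K$ heterogeneous clients for $T$ steps with step sizes of order $t^{-\alpha}$, $1/2<\alpha<1$. The client risks are strongly convex with bounded Hessians, only their average must have a Lipschitz Hessian, and the gradient noise is additive with a regular density. Gu and Chen (2024) showed that Polyak–Ruppert averaging is efficient if $K=o(T^{2\alpha-1})$. On dense networks with a fixed second eigenvalue in $(0,1)$, we show that no estimator is uniformly efficient unless $K=o(T^{\alpha})$. In dimension $d\le3$, a regression on a balanced subsample is efficient throughout this range. For $K\asymp T^\kappa$ and $d\le3$, the minimax rate is $(KT)^{-1/2}$ if $\kappa<\alpha$ but only $T^{-\alpha}$ if $\kappa>\alpha$. Adding clients can therefore make the best estimator polynomially worse, and such a jump occurs in every dimension. For scalar Gaussian models at the threshold, the local minimax variance equals the sandwich variance divided by an overlap coefficient of the clients' iterates.

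*Key words and phrases.* Decentralized stochastic gradient descent, efficiency bound, heterogeneity, minimax rate, overlap.

## 1. Introduction

In decentralized federated learning (DFL), clients alternate local stochastic gradient steps with averaging over a network. Gu and Chen (2024) developed inference for this algorithm when the number of clients $K$ grows with the local sample size $T$. They proved that the Polyak–Ruppert (PR) average (Ruppert (1988), Polyak and Juditsky (1992)) attains the variance of the full-sample M-estimator when $K=o(T^{2\alpha-1})$. Their theorem requires a Lipschitz Hessian only of the *aggregate* risk. For smoother client losses, they proposed a one-step correction to admit more clients.

Later work has described the iterates more precisely. Bonnerjee, Karmakar and Wu (2025) obtained a Berry–Esseen bound that vanishes in the same range of $K$. Versini, Mangold and Dieuleveut (2026) expanded the constant-step bias and removed its leading term by extrapolation, assuming bounded third derivatives for every client. For homogeneous clients and a constant step $\eta$, Li, Lei and Wu (2026) showed that a local iterate can cease to be Gaussian once $K\eta$ is of order one. The earlier lower bound of Koloskova et al. (2020) also concerns the iterates. These results leave open whether a better estimator, computed from the same run, could remove the restriction on $K$.

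We show that the answer depends on two lengths. All clients share a random fluctuation of size $r=(\eta_T/K)^{1/2}$, where $\eta_T$ is the last step size. Heterogeneity separates them by up to $m\eta_T$, where $m$ is the mixing time of the network. While the fluctuation is the larger, the clients evaluate their gradients in a common region, and the aggregate gradient can be recovered there. Adding clients shrinks the fluctuation but not the separation, so the common region eventually disappears. The relevant parameter is
$$\Lambda=(m\eta_T/r)^2=Km^2\eta_T .$$

We work in an additive-noise subclass of the models in Theorem 3 of Gu and Chen (2024), so our lower bounds apply to their class too. There are three results.

1. If $\Lambda\to0$ and $d\le3$, an efficient one-pass estimator and valid confidence regions exist on any network (Theorem 1).
2. If $\Lambda$ is bounded, the local minimax variance in scalar Gaussian models is the sandwich variance divided by an explicit overlap coefficient (Theorem 2).
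3. On dense networks, once $K$ and $\Lambda$ exceed a multiple of $\log T$, every estimator has worst-case error of order at least $\min(m\eta_T,1)$, in every dimension (Theorem 3). The PR average attains this rate.

On a ring, the efficiency threshold for $d\le3$ is $K\asymp T^{\alpha/5}$. The sparse-network condition of Gu and Chen (2024) gives $K=o(T^{1/13})$ there.

Overlap is a familiar notion in causal inference. Here the client plays the role of the treatment, and the iterate that of the covariate. The harmonic-mean weights in Theorem 2 are the overlap weights of Li, Morgan and Zaslavsky (2018) and Li and Li (2019). Armstrong and Kolesár (2021) studied minimax estimation of treatment effects over Lipschitz classes. In our problem the design is generated by the noisy responses themselves, and its overlap is determined by $K$, the step size and the network.

Section 2 gives the setting and examines the existing estimators. Sections 3–5 treat the three regimes, and Section 6 discusses their scope. All proofs are in the Appendix.

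## 2. Preliminaries

We write $|\cdot|$ for the Euclidean or operator norm, $\|X\|_q=(\mathrm E|X|^q)^{1/q}$, and $\varphi(\cdot\,;V)$ for the $\mathcal N(0,V)$ density. The dimension $d$ is fixed. Limits are as $T\to\infty$, and $K$, the network and the model may depend on $T$.

### 2.1. The model and the algorithm

Client $k$ has risk $F_k:\mathbb R^d\to\mathbb R$. Put $F=K^{-1}\sum_kF_k$, $\theta^*=\arg\min F$ and $H=\nabla^2F(\theta^*)$. Starting from $\theta_0^k=0$, the DFL algorithm computes
$$g_t^k=\nabla F_k(\theta_{t-1}^k)+\xi_t^k,\qquad \theta_t^k=\sum_j(W_t)_{kj}(\theta_{t-1}^j-\eta_tg_t^j).\tag{1}$$
Here $W_t=W$ if $t$ is a multiple of the local update period $\tau$, and $W_t=I$ otherwise. The connection matrix $W$ is symmetric and stochastic.

Fix $q=d+3$ and a constant $L\ge2$, and let $\mu=1/L$.

**Assumption 2.1.** Each $F_k$ is $C^2$, $|\theta^*|\le L$, and for all $\theta$ and $k$,
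$$\mu I\preceq\nabla^2F_k(\theta)\preceq LI,\quad |\nabla F_k(\theta)-\nabla F(\theta)|\le L,\quad |\nabla^2F(\theta)-H|\le L|\theta-\theta^*| .$$

**Assumption 2.2.** The $\xi_t^k$ are independent and centered. Each has a positive $C^1$ density $\phi_k$ and covariance $S_k\succeq\mu I$, with $\|\xi_t^k\|_q\le L$ and $\|\nabla\log\phi_k(\xi_t^k)\|_q\le L$.

**Assumption 2.3.** The step sizes are $\eta_t=D(t+\gamma)^{-\alpha}$ for fixed $D,\gamma>0$ and $1/2<\alpha<1$, with $\eta_1\le1/L$.

These assumptions hold throughout, except where $\alpha=1$ is expressly allowed. We take $L$ large enough to admit $\mathcal N(0,I)$ noise. Let $\mathcal P$ be the class of models $(F_k,\phi_k)_{k\le K}$ satisfying Assumptions 2.1–2.2. With losses $F_k(\theta)+\xi^{\top}\theta$, they satisfy Assumptions 3.1–3.4 and 4.1–4.3 of Gu and Chen (2024).

The risks are unknown. An *estimator* is any measurable function of the trajectory $\{(\theta_t^k,g_t^k):t\le T,\ k\le K\}$, and it may depend on the network and the step sizes. Put
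$$N=KT,\qquad S=K^{-1}\sum_kS_k,\qquad \Sigma=H^{-1}SH^{-1}.$$
An estimator is *uniformly efficient* if $\sqrt N\,\Sigma^{-1/2}(\hat\theta-\theta^*)\Rightarrow\mathcal N(0,I)$ along every sequence of models in $\mathcal P$.

### 2.2. The connection network

Let $J=K^{-1}\mathbf 1\mathbf 1^\top$, and assume $\rho=|W-J|<1$. With $\|\cdot\|_\infty$ the maximal absolute row sum, define the mixing time
$$m=\tau\min\{j\ge1:\|W^j-J\|_\infty\le1/2\}.$$
Since $\|W^j-J\|_\infty\le\sqrt K\rho^j$, we always have $m\le C\tau\log(2K)/(1-\rho)$. Two families, both with $\tau=1$, appear in the lower bounds.

* A network is *dense* if $\max_{j,k}W_{jk}\le A_0/K$ and $\rho=\lambda_2(W)\ge1/A_0$, for a fixed $A_0\ge2$. Cauchy–Schwarz then gives $\|W^j-J\|_\infty\le A_0^{1/2}\rho^{j-1}$. An example is the *two-community network* $W=J+\rho vv^\top/K$, where $v\in\{\pm1\}^K$, $\sum_kv_k=0$ and $\rho\in(0,1)$ is fixed.
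* The *ring* has $K\ge8$ and weight $1/3$ on each client and its two neighbors. Its mixing time is of order $K^2$.

In both families $m\asymp(1-\rho)^{-1}$. We use the abbreviations
$$\eta=\eta_T,\qquad M=T\eta\asymp T^{1-\alpha},\qquad r=\sqrt{\eta/K}=\sqrt{M/N},\qquad \Lambda=Km^2\eta .$$

### 2.3. Properties of the existing estimators

Let $\bar\xi_t=K^{-1}\sum_k\xi_t^k$. The shared fluctuation is the linear process $Y_t=(I-\eta_tH)Y_{t-1}-\eta_t\bar\xi_t$, $Y_0=0$. The following lemma is a clientwise form of standard consensus bounds.

**Lemma 1.** *Uniformly over $\mathcal P$, networks, $t$ and $k$,*
$$\|Y_t\|_4\le C\sqrt{\eta_t/K},\qquad \|\theta_t^k-\theta^*-Y_t\|_2\le C\min(m\eta_t,1).$$
*Hence the PR average $\hat\theta^{\rm PR}=N^{-1}\sum_{t,k}\theta_t^k$ satisfies $\|\hat\theta^{\rm PR}-\theta^*\|_2\le C\{r+\min(m\eta,1)\}$.*

The one-step estimator of Gu and Chen (2024) is $\hat\theta^{\rm PR}-\widehat H_{\rm GC}^{-1}N^{-1}\sum_{t,k}g_t^k$. The matrix $\widehat H_{\rm GC}$ averages the clients' Hessians at their running means over a final stretch of steps. One example limits both estimators.

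**Proposition 1.** *Take the two-community network, $d=1$, $\mathcal N(0,1)$ noise and $F_k'(\theta)=\theta+v_k(\frac12\sin\theta-1)$, so that $\theta^*=0$. Let $K\to\infty$ and $\bar\eta=T^{-1}\sum_t\eta_t$. The PR average with $\alpha<1$, and the one-step estimator with $\alpha=1$ and $D\ge2$, both have the expansion*
$$-\frac1N\sum_{t,k}\xi_t^k-\frac{\rho\,\bar\eta}{2(1-\rho)}+o_p(N^{-1/2}+\bar\eta).$$

**Remark.** The condition $K=o(T^{2\alpha-1})$ is thus necessary for the PR average. For large $D$ and $\gamma$, the example also meets the hypotheses of Theorem 6 of Gu and Chen (2024). Since $\bar\eta\asymp T^{-1}\log T$ when $\alpha=1$, the range $K=o(T)$ stated there must be reduced at least to $K=o(T/\log^2T)$.

## 3. Efficient estimation below the threshold

The bias in Proposition 1 arises because the clients evaluate their gradients at different points. We remove it by having every client contribute the same number of gradients from each cell of a fine grid. The construction combines coarsened exact matching (Iacus, King and Porro (2012)) with regression of gradients on iterates (Ruppert (1988), Gu and Chen (2024)).

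Let $\nu=2/3$ if $d\le3$, and fix $0<\nu<1/(d-2)$ if $d\ge4$. Put $w=M^{-\nu}$ and $h=rw$. Partition $\mathbb R^d$ into a grid of cubes $Q$ of side $h$, with centers $c_Q$. Given $\delta\in(0,1/2)$, let $T_0=\lceil\delta T\rceil$ and
$$\pi_V(u)=\int_\delta^1\varphi(u;s^{-\alpha}V)\,ds .$$

*Step 1 (pilot).* With $\mathcal I=\{t:T_0/2<t\le T_0\}$, client 1 computes and broadcasts
$$\tilde\theta=\frac1{|\mathcal I|}\sum_{t\in\mathcal I}\theta_t^1,\qquad \tilde V=\frac1{|\mathcal I|}\sum_{t\in\mathcal I}\frac K{\eta_t}(\theta_t^1-\tilde\theta)(\theta_t^1-\tilde\theta)^\top .$$

*Step 2 (quotas).* Put $u_Q=(c_Q-\tilde\theta)/r$ and
$$n_Q=\lfloor(1-\delta)Tw^d\pi_{\tilde V}(u_Q)\rfloor\,\mathbb 1\{|u_Q|\le1/\delta\}.$$
For each $Q$, client $k$ retains $g_{t+1}^k$ at the first $n_Q$ times $t\in[T_0,T)$ at which $\theta_t^k\in Q$.

*Step 3 (regression).* Let $(\hat a,\hat B)$ minimize $\sum|g-a-Bu_Q|^2$, summed over the retained gradients and their cubes. Set
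$$\hat H=\hat B/r,\qquad \hat\theta=\tilde\theta-\hat H^{-1}\hat a,\qquad \hat\Sigma=\hat H^{-1}\tilde V+\tilde V\hat H^{-\top}.$$
If a required inverse does not exist, take $\hat\theta=\tilde\theta$ and $\hat\Sigma=I$.

The procedure leaves (1) unchanged and evaluates no Hessians. It needs one broadcast, local counters, and one final aggregation of $O(d^2)$ numbers per client.

**Theorem 1.** *Suppose $\Lambda\to0$. The following hold uniformly over $\mathcal P$.*

(i) *For every $d$ and fixed $\delta$, $\hat\theta-\theta^*=O_p(N^{-1/2}+rM^{-\nu})$.*

(ii) *If $d\le3$, there is a sequence $\delta=\delta_T\to0$, not depending on the model, for which*
$$\sqrt N(\hat\theta-\theta^*)=-H^{-1}N^{-1/2}\sum_{t,k}\xi_t^k+o_p(1),\qquad \hat\Sigma=\Sigma+o_p(1).$$
*Thus $\hat\theta$ is uniformly efficient, and $N(\hat\theta-\theta^*)^\top\hat\Sigma^{-1}(\hat\theta-\theta^*)\Rightarrow\chi_d^2$.*

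**Remark.** For fixed $\rho$ and $\tau$, the condition holds when $K=o(T^\alpha)$ on dense networks, and when $K=o(T^\alpha/\log^2T)$ on any network. As $\alpha\downarrow1/2$, the exponent $2\alpha-1$ for the PR average tends to zero, while the new exponent stays above $1/2$.

Retention is decided before the gradient is drawn, so the retained noise is a martingale. The main difficulty is to show that every client fills every quota. We do this by shifting all clients simultaneously, which gives a density estimate that does not depend on the network (Lemma 2).

## 4. The efficiency bound at the threshold

Let $d=1$, with $\mathcal N(0,1)$ noise. Consider the reference model
$$F_k'(\theta)=\theta-b_k,\qquad |b_k|\le1,\qquad \sum_kb_k=0,$$
whose sandwich variance is $\Sigma=1$. Let $p_{t,k}$ be the Gaussian density of $\theta_t^k/r$ in this model. Define the occupation densities, their harmonic mean and the *overlap coefficient* by
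$$p_k=\frac1T\sum_{t=1}^{T-1}p_{t,k},\qquad \omega=\Big(\frac1K\sum_k\frac1{p_k}\Big)^{-1},\qquad \Omega_T=\int\omega\le1 .$$

Let $\mathcal U(\varepsilon)$ consist of the models $F_k'(\theta)=\theta-b_k-\psi_k(\theta)$ with the same noise, where $\psi_k\in C^1$, $\sup|\psi_k|\le\varepsilon r$, $\sup|\psi_k'|\le\varepsilon$, and $K^{-1}\sum_k\psi_k$ is constant. That constant is $\theta^*$, and $F$ is exactly quadratic. For small $\varepsilon$, $\mathcal U(\varepsilon)\subset\mathcal P$.

**Theorem 2.** *Suppose $\Lambda=O(1)$, $\varepsilon_T\to0$ and $\varepsilon_T^2M\to\infty$. On any sequence of networks,*
$$\inf_{\hat\theta}\sup_{\mathcal U(\varepsilon_T)}N\,\mathrm E(\hat\theta-\theta^*)^2=\frac{1+o(1)}{\Omega_T}.\tag{2}$$
*On the two-community network with $b=v$, if $K\eta\rho^2/(1-\rho)^2\to\lambda\in(0,\infty)$, then*
$$\Omega_T\to\int_0^1\Psi(2\lambda s^{-\alpha})\,ds\le e^{-\lambda},\tag{3}$$
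*where $\Psi(x)=1-\mathrm E\tanh(x+\sqrt xZ)$ and $Z\sim\mathcal N(0,1)$.*

**Remark.** The function $\Psi$ is the minimum mean squared error for a random sign observed in Gaussian noise (Guo, Shamai and Verdú (2005)). The best relative efficiency therefore equals the error in predicting a client's community from one of its iterates. The more an iterate reveals about its owner, the less the trajectory reveals about $\theta^*$.

## 5. The minimax rate beyond the threshold

**Theorem 3.** *Let $d\ge1$. Let the network be dense, in which case put $b_K=1$, or the ring, in which case put $b_K=K^{-1/2}$. There is $c>0$, independent of $K$ and $T$, such that*
$$\inf_{\hat\theta}\sup_{\mathcal P}\mathrm P\Big(|\hat\theta-\theta^*|\ge c\min\big\{m\eta,\ b_K,\ N^{-1/2}e^{c\min(K,\Lambda)}\big\}\Big)\ge\frac14 .\tag{4}$$
*For a sufficiently large constant $A$, the last term of the minimum can be omitted when $\min(K,\Lambda)\ge A\log T$ and $T\ge2$. The theorem also holds for $\alpha=1$ and $D\ge2$.*

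In the proof, two groups of clients stay on opposite sides of $\theta^*$. We perturb each group's gradient on the side that it rarely visits. The perturbations add up to a smooth function that moves the minimizer.

The three theorems give a necessary and sufficient condition.

**Corollary 1.** *Let $K\to\infty$ on dense networks or on the ring. If $d\le3$, a uniformly efficient estimator exists if and only if*
$$K=o\{(1-\rho)^2T^\alpha\}.$$
*The condition is necessary for every $d$. On the ring it reads $K=o(T^{\alpha/5})$.*

Let the minimax error $\mathcal R$ be the infimum of those $x$ for which some estimator satisfies $\sup_{\mathcal P}\mathrm P(|\hat\theta-\theta^*|\ge x)\le1/5$.

**Corollary 2.** *Consider dense networks with fixed $\rho$, and let $K\asymp T^\kappa$ with $\kappa>0$.*

(i) *If $\kappa>\alpha$, then $\mathcal R\asymp T^{-\alpha}$ for every $d$, and the PR average attains this rate.*

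(ii) *If $\kappa<\alpha$ and $d\le3$, then $\mathcal R\asymp T^{-(1+\kappa)/2}$.*

(iii) *If $\kappa<\alpha$ and $d\ge4$, then $\mathcal R=O(T^{-(\alpha+\kappa)/2-\nu(1-\alpha)})$ for every $0<\nu<1/(d-2)$.*

**Remark.** At $\kappa=\alpha$, the exponent jumps by $(1-\alpha)/2$ for $d\le3$ and by at least $(1-\alpha)/(d-2)$ for $d\ge4$. For example, let $\alpha=0.6$ and $d\le3$. The minimax error is of order $T^{-0.795}$ with $T^{0.59}$ clients, and of order $T^{-0.6}$ with $T^{0.61}$ clients.

## 6. Discussion

For $d\le3$ on dense networks with fixed $\rho$, the restriction on $K$ has two separate causes. Between $T^{2\alpha-1}$ and $T^\alpha$, the trajectory supports efficient inference, although averaging fails. Beyond $T^\alpha$, the trajectory itself lacks the necessary information.

The lower bounds concern the run (1) and the class $\mathcal P$. They do not apply to other algorithms, such as gradient tracking, or to the smaller class with uniformly Lipschitz client Hessians. Theorem 1 is asymptotic and uses the regularity of the noise density. Whether efficiency is attainable for all $K=o(T^\alpha)$ when $d\ge4$ remains open.

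## Appendix: Proofs

Let $\mathcal F_t$ be generated by the noise up to time $t$. Constants $c,C$ may depend on $d,L,D,\gamma,\alpha$ and $A_0$. All order terms are uniform over the models considered.

For $0<c\le1$ and all large $t$, we have $(1-c\eta_t)\eta_{t-1}\le\eta_t-c'\eta_t^2$ for some $c'>0$. Induction gives, for nonnegative $x_t$,
$$x_0\le b,\quad x_t\le(1-c\eta_t)x_{t-1}+b\eta_t^2\quad\Longrightarrow\quad x_t\le Cb\eta_t,\tag{5}$$
and also
$$\eta_s\prod_{u=s+1}^t(1-\eta_u)\le C\eta_t.\tag{6}$$
Both remain true for $\alpha=1$, $D\ge2$ and $c=1$.

The map $\theta\mapsto\theta-\eta_t\nabla F_k(\theta)$ is $(1-\mu\eta_t)$-Lipschitz, and $W_t$ is stochastic. Hence two runs with the same noise, whose gradient fields differ by at most $b$, satisfy
$$\max_k|\theta_t^k-\theta_t'^k|\le(1-\mu\eta_t)\max_k|\theta_{t-1}^k-\theta_{t-1}'^k|+\eta_tb.\tag{7}$$

### A.1. Proof of Lemma 1

By the same contraction, $x_t=\max_k\|\theta_t^k-\theta^*\|_2$ satisfies $x_t\le(1-\mu\eta_t)x_{t-1}+C\eta_t$. Thus $x_t\le C$ and $\|g_t^k\|_2\le C$. With $\bar\theta_t=K^{-1}\sum_k\theta_t^k$,
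$$\theta_t^k-\bar\theta_t=-\sum_{s\le t}\eta_s\sum_j(W_t\cdots W_s-J)_{kj}\,g_s^j .$$
Submultiplicativity gives $\|W_t\cdots W_s-J\|_\infty\le4\cdot2^{-(t-s)/m}$. Splitting the sum at $s=t/2$ yields
$$\|\theta_t^k-\bar\theta_t\|_2\le C\eta_t(m+t2^{-t/(2m)})\le Cm\eta_t .$$
Therefore $\bar\theta_t=\bar\theta_{t-1}-\eta_t\{\nabla F(\bar\theta_{t-1})+\beta_t+\bar\xi_t\}$, with $\|\beta_t\|_2\le Cm\eta_t$.

Burkholder's inequality and (5) give $\|Y_t\|_4^2\le C\eta_t/K$. Let $e_t=\bar\theta_t-\theta^*-Y_t$. Since $|\nabla F(\theta^*+y)-Hy|\le L|y|^2$,
$$|e_t|\le(1-\mu\eta_t)|e_{t-1}|+\eta_t(L|Y_{t-1}|^2+|\beta_t|).$$
Now (5) gives $\|e_t\|_2\le Cm\eta_t$. Together with $x_t\le C$, this proves the second bound. The last claim follows by averaging. ∎

### A.2. Proof of Proposition 1

Here $\theta_t^k=x_t+v_kz_t$. With $\beta_t=\frac12\cos x_{t-1}\sin z_{t-1}$ and $\tilde\xi_t=K^{-1}\sum_kv_k\xi_t^k$,
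$$x_t=(1-\eta_t)x_{t-1}-\eta_t(\beta_t+\bar\xi_t),$$
$$z_t=\rho\big\{(1-\eta_t)z_{t-1}+\eta_t(1-\tfrac12\sin x_{t-1}\cos z_{t-1}-\tilde\xi_t)\big\}.$$
The second recursion gives $\|z_t\|_2\le C\eta_t$. Then (5), applied to $x_t-Y_t$, gives $\|x_t\|_2\le C(\eta_t+\sqrt{\eta_t/K})$.

Unrolling the second recursion now shows that
$$\|z_t/\eta_t-\rho/(1-\rho)\|_2\le\epsilon_t+CK^{-1/2},$$
where $\epsilon_t\to0$ does not depend on $K$. As $|\cos x\sin z-z|\le|z|(|x|+|z|)$,
$$\bar\beta:=T^{-1}\sum_t\beta_t=\frac{\rho\bar\eta}{2(1-\rho)}+o_p(\bar\eta).$$
The mean gradient is
$$\bar g:=N^{-1}\sum_{t,k}g_t^k=\hat\theta^{\rm PR}-x_T/T+\bar\beta+N^{-1}\sum_{t,k}\xi_t^k .\tag{8}$$

If $\alpha<1$, summation by parts in $\bar g=T^{-1}\sum_t(x_{t-1}-x_t)/\eta_t$ gives
$$\|\bar g\|_2\le CT^{-1}(\log T+T^{\alpha/2}K^{-1/2})=o(\bar\eta+N^{-1/2}),$$
and (8) proves the claim.

If $\alpha=1$, the bound on $x_t$ shows that $\hat\theta^{\rm PR}$, and hence $\bar g$, is $O_p(\bar\eta+N^{-1/2})$. Also $K^{-1}\sum_kF_k''(x+v_kz)=1-\frac12\sin x\sin z$, so the bound on $z_t$ gives $\widehat H_{\rm GC}=1+o_p(1)$. The one-step estimator thus equals $\hat\theta^{\rm PR}-\bar g+o_p(\bar\eta+N^{-1/2})$, and (8) applies again. ∎

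### A.3. Occupation of small cubes

The first lemma uses integration by parts along a shift of the path, a standard device for diffusions; see, for example, Wang (2014).

**Lemma 2.** *Let $0\le s<t\le T$, $j=\min(t-s,\lfloor1/\eta\rfloor)$ and $r_j=r\sqrt{j\eta}$. Given $\mathcal F_s$, the vector $\theta_t^k/r_j$ has a density whose supremum and $(1-d/q)$-Hölder seminorm are at most $C$.*

*Proof.* Mixtures preserve these bounds, so we may assume $t-s=j$. Given $\mathcal F_s$, the array $g=(g_u^i)_{s<u\le t,\,i\le K}$ has the $C^1$ density
$$\Pi(g)=\prod_{u,i}\phi_i\big(g_u^i-\nabla F_i(\theta_{u-1}^i)\big),$$
in which the iterates are affine functions of $g$.

Fix a unit vector $e$. Let $\partial$ denote differentiation in the direction $\partial g_u^i=-e/(j\eta_u)$. Since $W_u\mathbf 1=\mathbf 1$, we have $\partial\theta_u^i=e(u-s)/j$ for every $i$. Thus
$$\mathcal S:=\partial\log\Pi=-\sum_{u,i}\nabla\log\phi_i(\xi_u^i)^\top\Big\{\frac e{j\eta_u}+\frac{u-1-s}j\nabla^2F_i(\theta_{u-1}^i)e\Big\}.$$
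This is a sum of $jK$ martingale differences. Because $\eta_u\ge\eta$ and $j\eta\le1$, each vector in braces has norm at most $C/(j\eta)$. Burkholder's inequality gives $\|\mathcal S\|_q\le C\sqrt{jK}/(j\eta)=C/r_j$.

Let $X=\theta_t^k/r_j$ and $p_\epsilon(y)=\mathrm E\varphi(y-X;\epsilon I)$, with expectations conditional on $\mathcal F_s$. The function $\varphi(y-X;\epsilon I)\Pi(g)$ and its $\partial$-derivative are integrable in $g$, so the derivative integrates to zero. This gives
$$e^\top\nabla p_\epsilon(y)=\mathrm E\{\varphi(y-X;\epsilon I)\,r_j\mathcal S\}.$$
By Hölder's inequality, $\int|e^\top\nabla p_\epsilon|^qp_\epsilon^{1-q}\le\mathrm E|r_j\mathcal S|^q\le C$.

Hence $p_\epsilon^{1/q}$ is bounded in the Sobolev space $W^{1,q}(\mathbb R^d)$. Since $q>d$, Morrey's inequality bounds its supremum and its $(1-d/q)$-Hölder seminorm. The same bounds follow for $p_\epsilon$. Let $\epsilon\to0$ and apply the Arzelà–Ascoli theorem. ∎

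We repeatedly use the following consequence of mollification.

**(D)** If two sequences of densities are uniformly bounded and uniformly Hölder, and their bounded-Lipschitz distance tends to zero, then their uniform distance tends to zero.

Put $n=\lceil\eta^{-1}\log^2T\rceil=o(T)$ and $N_k(Q)=\#\{T_0\le t<T:\theta_t^k\in Q\}$.

**Lemma 3.** *Suppose $K\le T$ and $n<T_0<T$. For fixed $\epsilon,A>0$, uniformly over $k$ and cubes $Q$ of side $h$,*
$$\mathrm P\{N_k(Q)\le\mathrm EN_k(Q)-\epsilon Tw^d\}=O(T^{-A}).$$

*Proof.* Let $\mathcal G_s=\{\max_i|\theta_s^i|\le T^{A+2}\}$. By Markov's inequality, all these events hold with probability $1-O(T^{-A})$.

Restart (1) at time $s$ from an independent copy of its state, using the same later noise. By (7), on $\mathcal G_s$ and for $t-s\ge n$, the conditional and unconditional laws of $\theta_t^k/r$ have Wasserstein distance at most $Cr^{-1}T^{A+2}e^{-\mu\log^2T}=o(1)$. Lemma 2 and (D) yield
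$$|\mathrm P(\theta_t^k\in Q\mid\mathcal F_s)-\mathrm P(\theta_t^k\in Q)|=o(w^d)\quad\text{on }\mathcal G_s.\tag{9}$$

Choose $\beta\in(0,2)$ with $\beta\le d$ and $\nu(d-\beta)<1$. Lemma 2 and the inequality $\min(1,x^d)\le x^\beta$ give
$$\mathrm P(\theta_{t+j}^k\in Q\mid\mathcal F_t)\le Cw^\beta\min(j\eta,1)^{-\beta/2},\qquad j\ge1 .$$
Given $\mathcal F_t$, the expected number of visits to $Q$ during $[t,\min(t+n,T)]$ is therefore at most $U=1+Cnw^\beta$.

Split $[T_0,T)$ into consecutive blocks of length $n$, the last possibly shorter. Let block $i$ start at $t_i$ and contain $X_i$ visits. Write $\mathrm E_i$ for expectation given $\mathcal F_{t_i-n-1}$, and note that $X_{i-2}$ is measurable with respect to this field. Conditioning each pair of visits on the earlier one, and using Lemma 2, gives
$$\mathrm E_iX_i^2\le2U\,\mathrm E_iX_i\le CUnw^d .$$
Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$, we obtain, for every $z>0$,
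$$\mathrm E_i\exp\{z(\mathrm E_iX_i-X_i)\}\le\exp(Cz^2Unw^d).$$
Iterate this bound over the odd blocks and over the even blocks, and optimize $z$. Each of the two sums $\sum_i(\mathrm E_iX_i-X_i)$ exceeds $\epsilon Tw^d/3$ with probability at most $\exp(-c\epsilon^2Tw^d/U)$.

Our choice of $\nu$ has $\nu d\le2$, so
$$Tw^d/U\ge c\min\{TM^{-2},\ M^{1-\nu(d-\beta)}/\log^2T\}.$$
This grows polynomially in $T$. Finally, (9) gives $\sum_i\mathrm E_iX_i=\mathrm EN_k(Q)+o(Tw^d)$ on $\bigcap_s\mathcal G_s$. ∎

When $\Lambda=O(1)$, the condition $K\le T$ holds for all large $T$.

### A.4. Proof of Theorem 1

Until the last step, $\delta$ is fixed and order terms may depend on it. Let $V=\int_0^\infty e^{-sH}Se^{-sH}ds$, so that $HV+VH=S$. These matrices lie in a compact set of positive definite matrices.

*The pilot.* Let $t\ge T_0/2$, and let $Y_t'$ be the part of $Y_t$ due to the last $n$ innovations. By Lemma 1 and $\Lambda\to0$,
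$$\max_k\|\theta_t^k-\theta^*-Y_t'\|_2=o(r).\tag{10}$$
Over these $n$ steps, $\eta_s/\eta_t\to1$ uniformly. A Riemann sum approximation therefore gives $(K/\eta_t)\mathrm{Cov}(Y_t')=V+o(1)$. The sequence $Y_t'/r$ is centered and $n$-dependent, with bounded fourth moments. Chebyshev's inequality and (10) yield
$$\tilde\theta-\theta^*=o_p(r),\qquad \tilde V=V+o_p(1).\tag{11}$$

*The quotas.* The fourth moments of the independent summands of $Y_t'/r$ add up to $O(n\eta^2/K)=o(1)$. By Lyapunov's theorem, (10), Lemma 2 and (D), the density of $(\theta_t^k-\theta^*)/r$ is uniformly within $o(1)$ of $\varphi(\cdot\,;(t/T)^{-\alpha}V)$. This holds uniformly in $k$ and $t\in[T_0,T)$. Hence
$$\mathrm EN_k(Q)=Tw^d\{\pi_V((c_Q-\theta^*)/r)+o(1)\}.$$

There are $O(w^{-d})=O(T)$ cubes with $|c_Q-\theta^*|\le(1+1/\delta)r$, and $\pi_V$ is bounded away from zero on the corresponding ball. Apply Lemma 3 with $A=3$ and small $\epsilon$, and take a union bound over these cubes and all clients. By (11) and the slack factor $1-\delta$, all quotas are filled with probability tending to one.

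*The regression.* Put $x_Q=(1,u_Q^\top)^\top$. When all quotas are filled, the Gram matrix divided by $N$ is
$$\hat G=\frac1T\sum_Qn_Qx_Qx_Q^\top=\mathrm{diag}(G_0,G_1)+o_p(1),$$
where
$$G_0=(1-\delta)\int_{|u|\le1/\delta}\pi_V(u)\,du,\qquad G_1=(1-\delta)\int_{|u|\le1/\delta}uu^\top\pi_V(u)\,du .$$
Here we used $w\to0$, $Tw^d\to\infty$ and the symmetry of $\pi_V$. Both $G_0$ and $G_1$ have bounded inverses.

Let $I_t^k$ indicate that $g_t^k$ is retained, and let $Q(t,k)$ be the cube containing $\theta_{t-1}^k$. The vector $I_t^kx_{Q(t,k)}$ is bounded and $\mathcal F_{t-1}$-measurable. Therefore
$$\Xi:=N^{-1}\sum_{t,k}I_t^k\xi_t^kx_{Q(t,k)}^\top=O_p(N^{-1/2}).$$

Each retained gradient equals $\nabla F_k(c_Q)+\xi_t^k+O(h)$. All clients have the same quotas, so summing over $k$ replaces the client gradients by the aggregate gradient:
$$\frac1N\sum_{t,k}I_t^kg_t^kx_{Q(t,k)}^\top=\frac1T\sum_Qn_Q\nabla F(c_Q)x_Q^\top+\Xi+O(h).$$
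Uniformly over cubes with positive quota, $\nabla F(c_Q)=H(\tilde\theta-\theta^*)+rHu_Q+O_p(r^2)$. Also $Nr^4=T\eta^2/K\to0$. It follows that
$$(\hat a,\hat B)=\big(H(\tilde\theta-\theta^*),\,rH\big)+\Xi\hat G^{-1}+O_p(h)+o_p(N^{-1/2}).$$
In particular, $\hat H-H=O_p\{(N^{-1/2}+h)/r\}=o_p(1)$. Substitute these bounds and (11) into the identity
$$\hat\theta-\theta^*=\hat H^{-1}\big[(\hat H-H)(\tilde\theta-\theta^*)-\{\hat a-H(\tilde\theta-\theta^*)\}\big].$$
The result is
$$\hat\theta-\theta^*=-\frac{H^{-1}}{NG_0}\sum_{t,k}I_t^k\xi_t^k+O_p(h)+o_p(N^{-1/2}),\tag{12}$$
which proves (i).

*Efficiency.* If $d\le3$, then $\sqrt Nh=M^{-1/6}\to0$. Since $N^{-1}\sum I_t^k=G_0+o_p(1)$, martingale orthogonality gives
$$\mathrm E\Big|N^{-1/2}\sum_{t,k}(I_t^k/G_0-1)\xi_t^k\Big|^2\le L^2(G_0^{-1}-1)+o(1).$$
As $\delta\to0$, $G_0\to1$ uniformly in $V$. For each fixed $\delta$ we also have $\hat\Sigma=H^{-1}V+VH^{-1}+o_p(1)=\Sigma+o_p(1)$. All bounds are uniform over $\mathcal P$, so a diagonal choice of $\delta_T$ gives both expansions in (ii). Lyapunov's theorem gives the limit laws. ∎

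### A.5. Proof of Theorem 2

*The reference densities.* Each row of a stochastic matrix has squared norm at least $1/K$. Hence $K\,\mathrm{Var}(\theta_t^k)\ge x_t$, where $x_t=(1-\eta_t)^2x_{t-1}+\eta_t^2$ and $x_0=0$. For large $T$ we have $x_1\ge\eta/2$, and induction gives $x_t\ge\eta/2$ for $1\le t\le T$.

Thus $p_{t,k}$ has variance at least $1/2$. By Lemma 1, its second moment is at most $C(T/t)^2$. Consequently, for every $R\ge1$,
$$p_k+|p_k'|\le C,\qquad \inf_{|y|\le R+1}p_k(y)\ge c_R>0,\qquad \int_{|y|>R}p_k\le C/R.\tag{13}$$
The constants here also depend on the bound on $\Lambda$. With $\bar p=K^{-1}\sum_kp_k$, we have $\omega\le\bar p$, and (13) gives $\Omega_T\ge c$.

*Lower bound.* Let $\chi$ be a smooth $[0,1]$-valued function equal to one on $[-R,R]$ and zero outside $[-R-1,R+1]$. Set
$$a_k=\chi\,\omega/p_k+1-\chi .$$
Then $K^{-1}\sum_ka_k\equiv1$, and $|a_k|+|a_k'|\le C_R$ by (13). The choice $\psi_k(\theta)=\vartheta a_k(\theta/r)$, for $|\vartheta|\le\varepsilon_Tr/C_R$, defines a submodel of $\mathcal U(\varepsilon_T)$ with $\theta^*=\vartheta$.

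The trajectory has Fisher information
$$I(\vartheta)=\sum_{t=0}^{T-1}\sum_k\mathrm E_\vartheta\,a_k(\theta_t^k/r)^2 .$$
By (7), the iterates are within $L\varepsilon_Tr$ of their reference versions. By convexity, $K^{-1}\sum_ka_k^2p_k\le\chi\omega+(1-\chi)\bar p$. Therefore, uniformly in $\vartheta$,
$$I(\vartheta)/N\le\Omega_T+C/R+o(1).$$

The van Trees inequality with a cosine-squared prior (Gill and Levit (1995)) bounds the maximal mean squared error on $[-x,x]$ below by $\{\sup I+\pi^2/x^2\}^{-1}$. For each fixed $B$, the interval $|\vartheta|\le B/\sqrt N$ eventually lies in the submodel, since $\varepsilon_T^2M\to\infty$. Hence every estimator satisfies
$$\sup_{|\vartheta|\le B/\sqrt N}N\,\mathrm E_\vartheta(\hat\theta-\vartheta)^2\ge\{\Omega_T+C/R+\pi^2/B^2+o(1)\}^{-1}.\tag{14}$$
Taking $R$ and $B$ arbitrarily large proves the lower bound in (2).

*Upper bound.* Fix $R$ and $\delta$. Take $w=M^{-2/3}$, $T_0=n+1$ and $u_Q=c_Q/r$, and use only the cells with $|u_Q|\le R$. Give client $k$ the quota
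$$n_{Q,k}=\lfloor(1-\delta)Tw\,p_k(u_Q)\rfloor .$$
By (7), Lemma 2 and (D), $\mathrm EN_k(Q)=Tw\{p_k(u_Q)+o(1)\}$ uniformly over $\mathcal U(\varepsilon_T)$. The omitted initial times contribute only $O(n/T)$ to $p_k$. By Lemma 3, all quotas are filled with probability $1-O(T^{-1})$.

Let $\bar g_{Q,k}$ be the mean of the retained gradients, and put $\omega_Q=\omega(u_Q)/\sum_{Q'}\omega(u_{Q'})$. If all quotas are filled, set
$$\hat\theta=\sum_Q\omega_Q\Big(c_Q-\frac1K\sum_k\bar g_{Q,k}\Big).$$
Otherwise set $\hat\theta=0$. This case contributes $O(M/T)=o(1)$ to the normalized risk.

Since $F'(c_Q)=c_Q-\theta^*$, the error when the quotas are filled is $O(h)=o(N^{-1/2})$ plus a martingale sum. In that sum, each retained noise has the predictable coefficient $-\omega_Q/(Kn_{Q,k})$. The sum is defined whether or not the quotas are filled, and its second moment is at most
$$\sum_{Q,k}\frac{\omega_Q^2}{K^2n_{Q,k}}=\frac{1+o(1)}{(1-\delta)N\,w\sum_Q\omega(u_Q)}=\frac{1+o(1)}{(1-\delta)N\int_{-R}^R\omega}.$$
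Letting $\delta\to0$ and $R\to\infty$, and using (13), completes (2).

*Two communities.* Here $\mathrm E\theta_t^k=v_k\zeta_t$, where
$$\zeta_t=\rho\{(1-\eta_t)\zeta_{t-1}+\eta_t\},\qquad\zeta_0=0.\tag{15}$$
Thus $\zeta_t\sim\eta_t\rho/(1-\rho)$. Since $(W^{2j})_{kk}=(1+\rho^{2j})/K$ for $j\ge1$, we also have $\mathrm{Var}(\theta_t^k)\sim\eta_t/(2K)$. The two occupation densities therefore converge to
$$p_\pm(y)=\int_0^1\varphi\big(y\mp\sqrt\lambda s^{-\alpha};\,s^{-\alpha}/2\big)\,ds .$$
For every $s$, the ratio of the two integrands is $e^{4\sqrt\lambda y}$. The harmonic mean of $p_+$ and $p_-$ is thus $p_+(y)\{1-\tanh(2\sqrt\lambda y)\}$. Integrating, with the tail bound in (13), gives the limit in (3). Finally, $1-\tanh z\le e^{-z}$ implies $\Psi(x)\le e^{-x/2}$. ∎

### A.6. Proof of Theorem 3

We use standard Gaussian noise. It suffices to treat $d=1$, since the other coordinates can be given the risks $\theta_i^2/2$ in both models below. Put $\Lambda_0=\min(K,\Lambda)$.

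*Two groups.* Choose $v$ with $Wv=\rho v$, $\sum_kv_k=0$ and $\max_k|v_k|=1$. Put $\pi_0=1/(4A_0^2)$. On a dense network, the eigenvalue equation gives $K^{-1}\sum_k|v_k|\ge4\pi_0$. On the ring, $v_k=\cos(2\pi k/K)$ has the same property. Hence each of the sets
$$\mathcal K_\pm=\{k:\pm v_k\ge\pi_0\}$$
has at least $\pi_0K$ elements.

*The first model.* Translate the coordinate so that the algorithm starts at a small constant $x_0\in(0,1)$, to be chosen. Let $P_0$ have $F_k'(\theta)=\theta-v_k$, with minimizer $0$. The iterates are Gaussian, with
$$\mathrm E\theta_t^k=x_0\prod_{s\le t}(1-\eta_s)+v_k\zeta_t$$
and $\zeta_t$ as in (15).

Put $\Delta_t=\eta_t/(1-\rho+\eta_t)$. This sequence decreases, and $\Delta_t\asymp\min(m\eta_t,1)$. With $c_0=\eta_1/A_0\le\rho$, we claim that
$$\zeta_t\ge c_0\Delta_t,\qquad t\ge1.\tag{16}$$
This holds at $t=1$. If it holds at $t-1$, then
$$\zeta_t\ge\{1-(1-\rho+\eta_t)\}c_0\Delta_t+\rho\eta_t\ge c_0\Delta_t .$$

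By (6), we can fix $x_0$ so that $x_0\prod_{s\le t}(1-\eta_s)\le\pi_0c_0\Delta_t/4$ for all $t\ge1$. Let $\ell=\pi_0c_0\Delta_T/2$. Then
$$\mathrm E(\pm\theta_t^k)-\ell\ge\pi_0c_0\Delta_t/4,\qquad k\in\mathcal K_\pm,\quad 1\le t\le T .$$

The variance is
$$\mathrm{Var}(\theta_t^k)=\sum_{s\le t}\eta_s^2\,(W^{2(t-s+1)})_{kk}\prod_{u=s+1}^t(1-\eta_u)^2 .$$
On a dense network $(W^{2j})_{kk}\le A_0/K$, so (5) bounds the variance by $C\eta_t/K$. On the ring $(W^{2j})_{kk}\le K^{-1}+\rho^{2j}$, and (5)–(6) give the bound $C\eta_t(K^{-1}+\Delta_t)$.

We have $K\Delta_t^2/\eta_t\ge c\Lambda_0$, and on the ring $\Delta_t/\eta_t\ge c\min(K^2,1/\eta_t)$. The Gaussian tail bound yields
$$P_0(\pm\theta_t^k<\ell)\le e^{-c_2\Lambda_0}+\mathbb 1_{\rm ring}\,e^{-c_2/\eta_t},\qquad k\in\mathcal K_\pm,\quad 1\le t\le T,\tag{17}$$
for a constant $c_2>0$.

*The second model.* Take smooth $[0,1]$-valued functions $\sigma$ and $\chi$ such that:

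* $\sigma(y)+\sigma(-y)=1$, and $\sigma=0$ on $[1,\infty)$;
* $\chi=1$ on $[-x_0/4,x_0/4]$, and $\chi=0$ outside $[-x_0/2,x_0/2]$.

For a small constant $c_1$, put $\vartheta=c_1\min\{\ell,\,b_K,\,N^{-1/2}e^{c_2\Lambda_0/2}\}$. Define
$$\psi_k(\theta)=\vartheta\,\frac K{|\mathcal K_\pm|}\,\chi(\theta)\,\sigma(\pm\theta/\ell)\quad\text{for }k\in\mathcal K_\pm,$$
and $\psi_k=0$ for the other clients. Let $P_1$ have $F_k'(\theta)=\theta-v_k-\psi_k(\theta)$.

Then $|\psi_k|+|\psi_k'|\le Cc_1$ and $F'(\theta)=\theta-\vartheta\chi(\theta)$. For small $c_1$, the model $P_1$ belongs to $\mathcal P$ and its minimizer is $\vartheta$.

*Comparison.* Every $\psi_k$ vanishes at the starting point. For $k\in\mathcal K_\pm$, it also vanishes where $\pm\theta\ge\ell$. By the chain rule and (17), the divergence between the two trajectory laws is
$$\mathrm{KL}(P_0\|P_1)=\frac12\sum_{t=0}^{T-1}\sum_k\mathrm E_0\psi_k(\theta_t^k)^2\le C\vartheta^2\{Ne^{-c_2\Lambda_0}+K\mathbb 1_{\rm ring}\}\le Cc_1^2 .$$
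Choose $c_1$ so that this is at most $1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$. Under one of the two models, any estimator therefore errs by at least $\vartheta/2$ with probability at least $1/4$. This proves (4).

Finally, $N\le CT^2\Lambda_0$. Hence $N^{-1/2}e^{c\Lambda_0}\ge1$ when $\Lambda_0\ge A\log T$ and $A$ is large. The step sizes entered only through (5), (6) and bounds that also hold for $\alpha=1$, $D\ge2$. ∎

### A.7. Proofs of the corollaries

*Corollary 1.* The condition is equivalent to $\Lambda\to0$, so sufficiency follows from Theorem 1. If it fails, pass to a subsequence along which $\Lambda$ has a limit in $(0,\infty]$. If the limit is infinite, (4) rules out uniform $\sqrt N$-consistency.

Suppose the limit is finite. Use the reference model of Section 4 with $b=v$ from Section A.6, adding quadratic coordinates if $d>1$. By (16), $\mathrm E(\pm\theta_t^k/r)\ge c$ for $k\in\mathcal K_\pm$ and $1\le t\le T$. The variances of $\theta_t^k/r$ are bounded for $t\ge T/2$. Comparing the masses of $(0,\infty)$ gives $\int|p_k-p_j|\ge c$ for all $k\in\mathcal K_+$ and $j\in\mathcal K_-$. By Cauchy–Schwarz and the triangle inequality,
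$$1-\Omega_T\ge\int(\bar p-\omega)=\frac1K\sum_k\int\frac{(p_k-\omega)^2}{p_k}\ge\frac1K\sum_k\Big(\int|p_k-\omega|\Big)^2\ge c' .$$

For large fixed $R$ and $B$, the right side of (14) thus has lower limit greater than one. Suppose a uniformly efficient estimator existed, and clip its first coordinate to $[-B/\sqrt N,B/\sqrt N]$. On the submodel in (14), clipping does not increase the error, and it bounds the normalized error by $2B$. The maximal normalized risk would then have upper limit at most one, a contradiction. ∎

*Corollary 2.* Here $m\asymp1$ and $\Lambda\asymp T^{\kappa-\alpha}$. Part (i) follows from Theorem 3 and Lemma 1. The upper bounds in (ii) and (iii) follow from Theorem 1(i). For the lower bound in (ii), compare the Gaussian models $\nabla F_k(\theta)=\theta$ and $\nabla F_k(\theta)=\theta-N^{-1/2}e$, where $e$ is a unit vector. Their trajectory laws have Kullback–Leibler divergence $1/2$. ∎
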